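# Spatially Controlled Relay Beamforming with Short Slots: A Zeno Effect under Gudmundson Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatially controlled relay beamforming, each relay moves once per time slot to the reachable position with the best predicted Quality-of-Service (QoS). We ask what this policy does as the slots become short, with the speed limit, the operating time and the physical correlation parameters fixed. We use the model of Kalogerias and Petropulu: planar shadowing with exponential correlations, and multipath fading of fixed positive variance, independent across slots. We prove that relays which start at distinct interior points, and can make progress in every direction, *freeze*: their maximal displacement tends to zero in probability. This holds for any fixed number of relays and any fixed speed, for the exact 2-stage policy and for its three proposed approximations. The expected QoS therefore converges to that of a motionless network. If some relay starts off the source–destination segment, the same policy does strictly better in the limit by steering without Channel State Information (CSI), and the ratio is unbounded over geometries and operating times. For one such relay under the exact policy, we also show that a suitable one-way track, or a smooth shadowing kernel with moves in a disc, removes the effect. No rate of convergence is obtained.

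**Keywords.** Mobile Relay Beamforming, Network Mobility Control, Myopic Policies, Zeno Effect, Gaussian Fields, Self-Interacting Walks.

## 1 Introduction

Shadowing is correlated in space and time, so a mobile relay can use its past measurements to predict where the channel will be good. Kalogerias and Petropulu [1], following their earlier work [2], formulated this as a 2-stage stochastic program for Amplify & Forward (AF) beamforming, under a space–time extension of Gudmundson's model [3]. At every slot, each relay maximizes its conditionally expected contribution to the next Signal-to-Interference+Noise Ratio (SINR). They argued that the expected QoS is approximately nondecreasing when the correlation time $\gamma$, counted in slots, is large ([1], Theorem 7). Their simulations show a gain of about 3 dB.

The formulation was later applied to millimeter wave relay selection [4], and nonmyopic motion policies have been sought by reinforcement learning [5]. Myopia is known to have costs. An example for antenna placement is given in [6]. Greedy bandit algorithms can lock onto an inferior arm with positive probability [7], for instance because a running sum of rewards stays positive ([8], Theorem 8.7). On the other hand, local Bayesian optimization with a smooth kernel and actively chosen samples reaches stationary points [9]. To our knowledge, the continuous-time limit of the policy of [1] has not been determined.

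In this paper, we determine that limit. A designer cannot slow the channel down, so the way to make $\gamma$ large is to shorten the slots. At a fixed speed, this gives the relays more measurements and more decisions, without reducing their range. One might expect their paths to approach a gradient flow. We show instead that *the paths become constant* (Theorem 1). The relays do not even follow the path loss gradient, which they know exactly, and so CSI has *negative value* for steering (Theorem 2). We call this a *Zeno effect*, since frequent observation stops the motion.

Roughness of the true channel does not by itself explain this, because the predicted channel is smooth at every unvisited point. The obstacles are made by the relay. Each noisy measurement adds a tilted cone of random sign to its objective. One bad measurement followed by one good measurement creates a trap, which lasts $L$ slots with probability at least of order $L^{-1/2}$. These probabilities are not summable, and this rules out a positive average speed. Self-made traps are also discussed in [10], for a different class of walks on the integers.

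The main difficulty is the tilt of the cones. It depends on the entire history of all relays, and a large tilt would destroy the trap. We show that a large tilt would also make the slope of the objective fluctuate by more than a greedy relay can sustain. The proof borrows three devices: record times as in Pliss's lemma [11], the flatness of Lipschitz curves at most scales [12], and a test function method for controlled martingales [13]. The versions we need are proved below.

*Notation:* $|\cdot|$ is the Euclidean or operator norm, and $\mathcal B(p,r)$ is a closed disc. We write $\operatorname{osc}_{\mathcal H}F\triangleq\sup_{q,q'\in\mathcal H}|F(q)-F(q')|$ and $\mathrm u(z)\triangleq z/|z|$, with $\mathrm u(0)\triangleq0$. Constants $C$ may change from line to line, but never depend on the slot length or the slot index.

## 2 System Model

A source at $p_S$ reaches a destination at $p_D\ne p_S$ through $R$ relays, which move in a compact set $\mathcal S\subset\mathbb R^2\setminus\{p_S,p_D\}$. Fix an operating time $T>0$ and a speed limit $v>0$. For a slot length $\Delta\le1$, put
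$$N\triangleq\lfloor T/\Delta\rfloor,\qquad h\triangleq v\Delta .$$
Relay $i$ is at $p_i(t)$ during slot $t$. Under optimal AF weights and a total power budget, the SINR is ([1], Section 4.3)
$$V_t=\sum_{i=1}^RV_I(p_i(t),t),\qquad V_I\triangleq\frac{\Lambda_S\Lambda_D}{\Lambda_S+\Lambda_D+1}.$$
Here $\Lambda_S$ and $\Lambda_D$ are the two channel power gains of the relay, each multiplied by a fixed power-to-noise ratio. Motion is constrained by
$$p_i(t+1)\in\big(p_i(t)+h\mathcal G\big)\cap\mathcal S. \tag{2.1}$$

**Assumption 1. (Motion)** *The set $\mathcal G\subseteq\mathcal B(0,1)$ is compact and contains $0$. For some $r_0\in(0,1]$, we have $\max_{x\in\mathcal G}x\cdot z\ge r_0|z|$ for all $z\in\mathbb R^2$. The initial positions $p_i(1)$ are fixed, distinct, interior points of $\mathcal S$.*

The unit disc is an admissible $\mathcal G$. After rescaling, so is the nine-point neighborhood used in the simulations of [1].

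## 3 Spatiotemporal Channel Modeling & Prediction

### 3.1 The Channel in the $dB$ Domain

As in [1], for relay $i$ at position $p$,
$$10\log_{10}\Lambda_S=\mathrm{const}-10\ell\log_{10}|p-p_S|+\sigma_S(p,t)+\xi_S^i(t),$$
and likewise with $D$ in place of $S$. The path loss exponent $\ell$ is positive. The multipath terms $\xi_S^i(t),\xi_D^i(t)$ are i.i.d. $\mathcal N(0,\sigma_\xi^2)$, with $\sigma_\xi>0$, and are independent of the shadowing. The shadowing fields $\sigma_S,\sigma_D$ have variance $\eta^2>0$ and mutual correlation $\kappa\in[0,1)$.

We choose units in which the correlation distance and the physical correlation time equal one. Thus $\gamma=1/\Delta$, and
$$\frac{\sigma_S+\sigma_D}{\eta\sqrt{2(1+\kappa)}}(p,t)=X^1(p,t\Delta),\qquad \frac{\sigma_S-\sigma_D}{\eta\sqrt{2(1-\kappa)}}(p,t)=X^2(p,t\Delta),$$
where $X^1,X^2$ are independent, continuous, centered Gaussian fields with
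$$\mathbb E\{X^\alpha(p,\tau)X^\alpha(q,\tau')\}=k(p-q)\,e^{-|\tau-\tau'|},\qquad k(z)\triangleq e^{-|z|}.$$
Observing the channel gains is then equivalent to observing
$$Y_i^\alpha(t)=X^\alpha(p_i(t),t\Delta)+\nu_\alpha\xi_i^\alpha(t),\qquad \nu_{1,2}^2\triangleq\frac{\sigma_\xi^2}{\eta^2(1\pm\kappa)},$$
with i.i.d. standard normal $\xi_i^\alpha(t)$.

Let $\mathscr C_t$ be generated by the observations of all relays up to slot $t$. Policies are causal: $p_i(t+1)$ is $\mathscr C_t$-measurable. **All limits are taken as $\Delta\to0$, with every other parameter fixed.**

We write $X\triangleq(X^1,X^2)$ and $X^*\triangleq\sup_{\mathcal S\times[0,T+1]}|X|$. By the Borell–TIS inequality [14], $X^*$ has finite exponential moments of all orders.

### 3.2 Channel Prediction

Each position is a function of earlier observations. By induction on $t$, the law of the fields and noises given $\mathscr C_t$ is therefore the Gaussian law obtained by treating the realized positions as deterministic. The two components remain independent, and we omit $\alpha$ when treating one of them.

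Put $\varphi\triangleq e^{-\Delta}$. Let $\mathbf Y_t$ collect the observations, and let $\mathbf A_t\succeq\nu^2\mathbf I$ be their covariance matrix for the realized positions. Define
$$\mathbf k_t(p)\triangleq\big(\varphi^{t+1-l}k(p-p_i(l))\big)_{i\le R,\,l\le t},\qquad \Gamma_t(p,q)\triangleq\mathbf k_t(p)^T\mathbf A_t^{-1}\mathbf k_t(q).$$
Given $\mathscr C_t$, the field $X(\cdot,(t+1)\Delta)$ has mean, covariance and variance
$$m_t(p)=\mathbf k_t(p)^T\mathbf A_t^{-1}\mathbf Y_t,\qquad \Sigma_t(p,q)=k(p-q)-\Gamma_t(p,q),\qquad s_t(p)=\Sigma_t(p,p).$$
Set
$$\mathbf C_t\triangleq\big(\Sigma_t(p_i(t+1),p_j(t+1))\big)_{i,j},\qquad \mathbf g_t(p)\triangleq(\nu^2\mathbf I+\mathbf C_t)^{-1/2}\big(\Sigma_t(p,p_i(t+1))\big)_i .$$
The Kalman recursions read
$$m_{t+1}(p)=\varphi\big[m_t(p)+\mathbf g_t(p)\cdot\zeta(t+1)\big],\qquad \Gamma_{t+1}(p,q)=\varphi^2\big[\Gamma_t(p,q)+\mathbf g_t(p)\cdot\mathbf g_t(q)\big]. \tag{3.1}$$
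The stacked innovation $\boldsymbol\zeta(t+1)\triangleq(\zeta^1,\zeta^2)(t+1)\in\mathbb R^{2R}$ is standard normal, $\mathscr C_{t+1}$-measurable and independent of $\mathscr C_t$.

We set $\nabla k(0)\triangleq0$ and compute gradients by linearity and the chain rule. They are true gradients except at finitely many sampled points, so they may be integrated along segments. The gradient of $\Gamma_t$ is taken in its first argument, and $\nabla s_t(p)=-2\nabla\Gamma_t(p,p)$.

**Lemma 1. (Tracking)** *Fix $d\ge1$ and let $t_1\triangleq\lceil h^{-1/2}\rceil$. Under any causal policy satisfying (2.1), suppose that $t_1\le t\le2N$ and that $q$ is within $dh$ of some $p_i(t)$. Then, for every $p$,*
$$s_t(q)+|\mathbf C_t|+|\mathbf g_t(q)|\le Ch^{1/2},\qquad |\mathbf A_t^{-1}\mathbf k_t(q)|\le Ch^{1/4},\qquad |\nabla\Gamma_t(p,q)|+|\nabla\mathbf g_t(p)|\le Ch^{-1/4}.$$

*Proof of Lemma 1.* See Appendix A. ∎

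## 4 Spatially Controlled Relay Beamforming with Short Slots

### 4.1 2-Stage Policies as Index Rules

The conditional law of $V_I(p,t+1)$ given $\mathscr C_t$ is determined by
$$Z_t(p)\triangleq\big(p,\ m_t^1(p),m_t^2(p),\ s_t^1(p),s_t^2(p)\big).$$

**Definition 1. (Regular Index Rules)** Let $\Psi(p,m,s)$ be a $C^2$ function on $(\mathbb R^2\setminus\{p_S,p_D\})\times\mathbb R^2\times[0,1]^2$, not depending on $\Delta$. Its *index rule* moves each relay to a maximizer of
$$I_t(p)\triangleq\Psi(Z_t(p))$$
over the set (2.1), with any $\mathscr C_t$-measurable tie breaking. The rule is *regular* if, for each $p$, the map $m\mapsto\nabla_m\Psi(p,m,0)$ has finitely many zeros.

Regularity says that the rule responds to CSI. Four rules are proposed in [1]:

1. The exact 2-stage policy uses $I_t=\mathbb E\{V_I|\mathscr C_t\}$. We denote its index by $\Psi^*$.
2. The first order approximation uses $1/\mathbb E\{V_I^{-1}|\mathscr C_t\}$.
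3. The second order approximation uses $\mathbb E\{V_I^{-2}|\mathscr C_t\}/(\mathbb E\{V_I^{-1}|\mathscr C_t\})^3$.
4. The quadrature rule replaces $\Psi^*$ by a Gauss–Hermite sum of fixed resolution.

**Lemma 2. (Verification)** *All four rules are regular index rules.*

*Proof of Lemma 2.* See Appendix C. ∎

### 4.2 The Zeno Effect

A relay may cover a distance of order $vT$, however short the slots are. Our main result says that its displacement nevertheless vanishes.

**Theorem 1. (Zeno Effect)** *Under the channel model of Section 3 and Assumption 1, every regular index rule satisfies*
$$\max_{i\le R}\ \max_{t\le N}\ |p_i(t)-p_i(1)|\longrightarrow0\quad\text{in probability, as }\Delta\to0 .$$

*Proof of Theorem 1.* See Appendix B. ∎

*Remark 1.* Theorem 1 concerns the model of [1], in which multipath is independent across slots. Physical multipath has its own coherence time, below which this model ceases to be accurate. Since we prove no rate, we do not identify a slot length at which freezing becomes significant in practice. ■

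### 4.3 Consequences: The Value of CSI

Let $\overline V(p)\triangleq\mathbb E\{V_I(p,t)\}$ be the mean contribution of a motionless relay. The *blind policy* is the 2-stage policy with no conditioning: each relay maximizes $\overline V$ over (2.1). It still uses CSI for the beamforming weights. Its SINR is denoted by $V_t^{\mathrm b}$.

**Theorem 2. (CSI Has Negative Value for Steering)** *In the setting of Theorem 1:*

*(i) $\max_{t\le N}\big|\mathbb E\{V_t\}-\sum_i\overline V(p_i(1))\big|\to0$.*

*(ii) If some relay starts off the segment $[p_S,p_D]$, then $\liminf\mathbb E\{V_N^{\mathrm b}\}/\mathbb E\{V_N\}>1$.*

*(iii) For given channel parameters, $R$, $v$ and $\mathcal G$, this lower limit can be made arbitrarily large by choosing $\mathcal S$, $T$ and the initial positions.*

*Proof of Theorem 2.* See Appendix C. ∎

*Remark 2.* This does not contradict Theorem 7 of [1], which says that the QoS does not appreciably decrease from one slot to the next. Part (i) shows that, when a large $\gamma$ is obtained by shortening the slots at fixed speed, the total increase over the operating time also vanishes. ■

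### 4.4 Two Ways to Remove the Effect

The traps use the corner of $k$ at the origin and the freedom to change direction. Theorem 1 can fail if either is removed.

**Theorem 3. (No Freezing)** *Let $R=1$ and use the exact 2-stage policy. Let $p_1(1)$ be an interior point of $\mathcal S$ off $[p_S,p_D]$, and put $\mathbf e\triangleq\mathrm u(\nabla\overline V(p_1(1)))$. Suppose that either*

*(a) $\mathcal G=\{0,\mathbf e\}$, with the channel unchanged, or*

*(b) $\mathcal G=\mathcal B(0,1)$, with $k(z)$ replaced by $e^{-|z|^2}$.*

*Then $\liminf\mathcal P\big(\max_{t\le N}|p_1(t)-p_1(1)|\ge\rho\big)>0$ for some $\rho>0$.*

*Proof of Theorem 3.* See Appendix C. ∎

## 5 Conclusions

We have identified the short-slot limit of 2-stage spatially controlled beamforming, at fixed speed and operating time, under Gudmundson shadowing and independent multipath. Relays that can progress in every direction stop moving, under the exact policy and under all three approximations. In this model, the 2-stage policy therefore needs a planning interval that stays positive in physical time if it is to gain from mobility. The rate of freezing and the best planning interval remain open.

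## 6 Appendices

### 6.1 Appendix A: Proofs / Section 3

#### 6.1.1 Proof of Lemma 1

Treat the positions as deterministic. The mean square error of $\boldsymbol\lambda^T\mathbf Y_t$ as a predictor of $X(q,(t+1)\Delta)$ is
$$\operatorname{Var}\Big(X(q,(t+1)\Delta)-\sum_{i,l}\lambda_{i,l}X(p_i(l),l\Delta)\Big)+\nu^2|\boldsymbol\lambda|^2 .$$
Its minimum is $s_t(q)$, attained at $\boldsymbol\lambda=\mathbf A_t^{-1}\mathbf k_t(q)$.

The last $t_1$ observations of the relay near $q$ lie within space–time distance $Ch^{1/2}$ of the target. Averaging them gives $s_t(q)\le Ch^{1/2}+\nu^2/t_1\le Ch^{1/2}$. The displayed formula then gives $|\mathbf A_t^{-1}\mathbf k_t(q)|^2\le s_t(q)/\nu^2$.

Since $|\nabla k|\le1$, we have $|\nabla\mathbf k_t|\le\sqrt{Rt}\le Ch^{-1/2}$, which bounds $\nabla\Gamma_t$. The bounds on $\mathbf C_t$, $\mathbf g_t$ and $\nabla\mathbf g_t$ now follow from their definitions and $\Sigma_t(q,q')^2\le s_t(q)s_t(q')$. ■

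### 6.2 Appendix B: Records, Traps & The Zeno Effect

Throughout, $\Delta$ is sufficiently small, and the rule continues to run after slot $N$.

#### 6.2.1 Localization & Records

Fix $\varepsilon_0>0$ and put $M\triangleq\mathbb E\{X^*\}/\varepsilon_0$. Take $\rho>0$ so small that the discs $\mathcal B(p_i(1),3\rho)$ are disjoint and contained in $\mathcal S$. Let $t_*$ be the first $t\le N$ at which one of the following occurs, with $t_*\triangleq N+1$ if there is none.

- **S1.** $|p_i(t)-p_i(1)|\ge\rho$ for some $i$.
- **S2.** $\sup_{\mathcal S}|(m^1_t,m^2_t)|>M$.
- **S3.** $t\ge t_1$ and $|\nabla_m\Psi(Z_t(p_i(t)))|<\rho$ for some $i$.

**Lemma 3. (Localization)** *For all sufficiently small $\rho$, $\limsup\mathcal P(t_*\le N\text{ and S1 fails at }t_*)\le2\varepsilon_0$.*

*Proof of Lemma 3.* The supremum in S2 is at most $\mathbb E\{X^*|\mathscr C_t\}$. By Doob's inequality, S2 occurs with probability at most $\varepsilon_0$.

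The process $X(p_i(1),\cdot)$ is a stationary planar Ornstein–Uhlenbeck process. Like planar Brownian motion, it almost surely avoids any given finite set. By regularity and continuity, there is thus a random $\rho^*>0$ such that $|\nabla_m\Psi(p,m,s)|\ge\rho^*$ whenever
$$\max\big\{|p-p_i(1)|,\ |m-X(p,\tau)|,\ |s|\big\}\le\rho^*\quad\text{for some }i\text{ and some }\tau\in[0,T+1].$$
Take $\rho$ with $\mathcal P(\rho^*<\rho)\le\varepsilon_0$.

For $t_1\le t\le N$, the error $m_t(p_i(t))-X(p_i(t),(t+1)\Delta)$ is conditionally centered Gaussian, with variance $s_t(p_i(t))\le Ch^{1/2}$. By a union bound, these errors tend to zero in probability, uniformly in $t$. Hence S3 occurs without S1 with probability at most $\varepsilon_0+o(1)$. ∎

Fix such a $\rho$, and put $c\triangleq\rho/(4vT)$. Fix also a unit vector $\mathbf e$ and one relay. We label it relay 1 and write $p(t)\triangleq p_1(t)$.

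**Definition 2. (Exposed Slots & Records)** For $d\ge0$, slot $t$ is *$d$-exposed* if $t_1\le t<t_*$ and
$$\mathbf e\cdot(p(t)-p(l))\ge h\,[c(t-l)-d]\quad\text{for all }l\le t.$$
A *record* is a $0$-exposed slot.

These events belong to $\mathscr C_t$. Our goal is to show that
$$\mathbb E\{\text{number of records}\}=o(N). \tag{6.1}$$

#### 6.2.2 The Index Near a Record

Define the truncated disc
$$\mathcal H_t(r,d)\triangleq\{q\in\mathcal B(p(t),rh):\ \mathbf e\cdot(q-p(t))\ge-dh\}.$$

**Lemma 4. (Oscillation)** *Fix $d\ge1$. Let $1\le r\le h^{-2/3}$ and $\mathcal H=\mathcal H_t(r,d)$, and let $\mathcal E$ be the event that $t$ is $d$-exposed. Then, with $C$ independent of $r$,*
$$\mathbf 1_{\mathcal E}\operatorname{osc}_{\mathcal H}\nabla\mathbf k_t\le C\sqrt r,\qquad \mathbb E\{\mathbf 1_{\mathcal E}\operatorname{osc}_{\mathcal H}\nabla m_t\}\le C\sqrt r .$$

*Proof of Lemma 4.* Work on $\mathcal E$. For $q,q'\in\mathcal H$ and $0\le j<t$, put
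$$G_{i,j}\triangleq\nabla k(q-p_i(t-j))-\nabla k(q'-p_i(t-j)).$$
For $j\ge4d/c$, the convex hull of $\{p_i(l):l\le t-j\}$ is at distance at least $chj/2$ from the convex set $\mathcal H$. For $i=1$ this follows from exposure. For $i\ne1$, the distance exceeds $\rho\ge chj$.

The derivatives of $k$ satisfy $|\nabla^nk(z)|\le C|z|^{1-n}$ for $n=1,2,3$. Using the mean value theorem for $j\ge4d/c$, and $|\nabla k|\le1$ for smaller $j$, we obtain
$$|G_{i,j}|\le C\min\Big\{1,\frac r{j+1}\Big\},\qquad |G_{i,j}-G_{i,j+1}|\le\frac C{j+1}\min\Big\{1,\frac r{j+1}\Big\}. \tag{6.2}$$
Summing the squares of the first bound proves the first claim.

For the second claim, note that $\mathbf A_t^{-1}\mathbf Y_t$ has entries $\nu^{-1}\mathbb E\{\xi_i(l)|\mathscr C_t\}$. Put
$$W_{i,j}\triangleq\nu^{-1}\,\mathbb E\Big\{\sum_{l=t-j}^t\varphi^{t+1-l}\xi_i(l)\,\Big|\,\mathscr C_t\Big\}.$$
By Jensen's inequality, $\mathbb E|W_{i,j}|\le\sqrt{j+1}/\nu$, whatever the policy. Summation by parts gives
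$$\nabla m_t(q)-\nabla m_t(q')=\sum_i\Big[\sum_{j=0}^{t-2}W_{i,j}(G_{i,j}-G_{i,j+1})+W_{i,t-1}G_{i,t-1}\Big].$$
The bounds (6.2) are deterministic and uniform in $q,q'$. The required expectation is therefore at most
$$C\sum_{j\ge1}j^{-1/2}\min\{1,r/j\}+C\sqrt t\min\{1,r/t\}\le C\sqrt r.$$
∎

The next lemma shows that each observation adds a tilted cone to the index. We write $O_{\mathcal P}(h^\lambda)$ for a quantity whose product with $h^{-\lambda}\mathbf 1\{t\text{ is }d\text{-exposed}\}$ is bounded in probability as $\Delta\to0$, uniformly in $t$.

**Lemma 5. (Local Dynamics)** *Fix an integer $d\ge1$. On the event that $t$ is $d$-exposed, there are $\mathscr C_t$-measurable $\mathbf v\in\mathbb R^2$, $\mathbf a\in\mathbb R^{2R}$ and $\mathbf B\in\mathbb R^{2\times2R}$ such that, uniformly in $q\in\mathcal B(p(t),dh)$ and $0\le j\le d$,*
$$\nabla I_{t+j}(q)=\mathbf v+\sum_\alpha\partial_{m^\alpha}\Psi(Z_t(p(t)))\,\nabla m^\alpha_{t+j}(q)+O_{\mathcal P}(h^{1/6}), \tag{6.3}$$
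$$\nabla I_{t+j}(q)=\nabla I_t(q)+\sum_{l=1}^j\big[\mathbf B-\mathrm u(q-p(t+l))\,\mathbf a^T\big]\boldsymbol\zeta(t+l)+O_{\mathcal P}(h^{1/6}). \tag{6.4}$$
*Moreover, $1/K_0\le|\mathbf a|\le K_0$ for a constant $K_0\ge1$ independent of $d$.*

*Proof of Lemma 5.* Write $\mathcal D_i\triangleq\mathcal B(p_i(t),dh)$. Lemma 1, with $2d$ in place of $d$, applies on these discs at slots $t,\dots,t+d$.

**Step 1.** *Crude slope bounds.*

Take $r=h^{-2/3}$. The set $\mathcal H=\mathcal H_t(r,d)$ lies in $\mathcal S$, and contains both $\mathcal D_1$ and a disc of diameter $rh$. Integrating along diameters of that disc gives
$$\sup_{\mathcal H}|\nabla F|\le\operatorname{osc}_{\mathcal H}\nabla F+\frac{2}{rh}\sup_{\mathcal H}|F|$$
for $F=m_t$ and for $F=\mathbf A_t^{-1/2}\mathbf k_t$. These functions are bounded by $M$ and by $1$, respectively. Lemma 4 therefore gives
$$\sup_{\mathcal D_1}|\nabla m_t|=O_{\mathcal P}(h^{-1/3}),\qquad \sup_{\mathcal D_1}|\mathbf A_t^{-1/2}\nabla\mathbf k_t|\le Ch^{-1/3}. \tag{6.5}$$
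★

**Step 2.** *With $\mathbf b_i\triangleq\nabla\Gamma_t(p(t),p_i(t))$, we have*
$$\nabla\Gamma_{t+j}(q,q')=\mathbf b_i+O(h^{1/6})\qquad(q\in\mathcal D_1,\ q'\in\mathcal D_i,\ 0\le j\le d). \tag{6.6}$$

For $j=0$, the error is
$$[\nabla\mathbf k_t(q)-\nabla\mathbf k_t(p(t))]^T\mathbf A_t^{-1}\mathbf k_t(q')+\nabla\mathbf k_t(p(t))^T\mathbf A_t^{-1}[\mathbf k_t(q')-\mathbf k_t(p_i(t))].$$
The first term is $O(h^{1/4})$, by Lemma 1 and Lemma 4 with $r=d$.

The quantity $|\mathbf A_t^{-1/2}[\mathbf k_t(q')-\mathbf k_t(p_i(t))]|^2$ is the explained variance of a field increment whose total variance is at most $2dh$. By (6.5), the second term is $O(h^{-1/3}h^{1/2})$.

Finally, by (3.1) and Lemma 1, each further slot changes $\nabla\Gamma(q,q')$ by $O(h^{1/4})$. ★

**Step 3.** *Evolution of the mean.*

Lemma 1 gives $\varphi(\nu^2\mathbf I+\mathbf C_{t+l-1})^{-1/2}=\nu^{-1}\mathbf I+O(h^{1/2})$ and $|\mathbf b_i|\le Ch^{-1/4}$. Use (3.1), (6.5) and (6.6), inductively in $l\le d$. On $\mathcal D_1$, they yield $\nabla m_{t+l}=O_{\mathcal P}(h^{-1/3})$ and
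$$\nabla m_{t+l}(q)-\nabla m_{t+l-1}(q)=\frac1\nu\sum_i\big[\nabla k(q-p_i(t+l))-\mathbf b_i\big]\zeta_i(t+l)+O_{\mathcal P}(h^{1/6}). \tag{6.7}$$
Up to $O(h)$, the kernel gradient here equals $-\mathrm u(q-p(t+l))$ for $i=1$, and $\nabla k(p(t)-p_i(t))$ for $i\ne1$. ★

**Step 4.** *Passage to the index.*

By (3.1), (6.5) and Lemma 1, $Z_{t+j}(q)-Z_t(p(t))=O_{\mathcal P}(h^{1/2})$ on $\mathcal D_1$. Also, $\nabla Z_{t+j}(q)=O_{\mathcal P}(h^{-1/3})$, and $Z_t(p(t))$ lies in a fixed compact set. In the chain rule, we may thus evaluate the derivatives of $\Psi$ at $Z_t(p(t))$, at a cost of $O_{\mathcal P}(h^{1/6})$. Since $\nabla s_{t+j}(q)=-2\mathbf b_1+O(h^{1/6})$, this proves (6.3).

Substituting (6.7) gives (6.4). Column $(\alpha,i)$ of $\mathbf B$ is $[\nabla k(p(t)-p_i(t))-\mathbf b_i^\alpha]\,\partial_{m^\alpha}\Psi/\nu_\alpha$. Entry $(\alpha,i)$ of $\mathbf a$ is $\mathbf 1\{i=1\}\,\partial_{m^\alpha}\Psi/\nu_\alpha$. The bounds on $|\mathbf a|$ hold because S2 and S3 fail at $t$. ∎

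So far, we have not used the fact that the relay maximizes its index. This fact limits the slopes that it can typically see.

**Lemma 6. (Bounded Slopes)** *For every $\varepsilon>0$ there is $K\ge1$ such that, for each fixed $r\ge3$,*
$$\sum_t\mathcal P\Big(t\text{ is a record and }\sup_{\mathcal H_t(r,3)}|\nabla I_t|>K\sqrt r\Big)\le\varepsilon N+o(N).$$

*Proof of Lemma 6.* Let $U_t\triangleq I_t(p(t+1))-I_t(p(t))$, which is nonnegative because $0\in\mathcal G$. When $t_*>t_1$,
$$\sum_{t=t_1}^{t_*-1}U_t=I_{t_*-1}(p(t_*))-I_{t_1}(p(t_1))-\sum_{t=t_1}^{t_*-2}\big[I_{t+1}-I_t\big](p(t+1)).$$
The two boundary terms are bounded. By (3.1), Lemma 1 and Taylor's formula, each term of the last sum equals
$$\varphi\sum_\alpha\partial_{m^\alpha}\Psi(Z_t(p(t+1)))\ \mathbf g^\alpha_t(p(t+1))\cdot\zeta^\alpha(t+1)+O\big(h(1+|\boldsymbol\zeta(t+1)|^2)\big).$$
Multiplied by $\mathbf 1\{t<t_*\}$, the leading terms are martingale differences of variance at most $Ch$. Since $Nh\le vT$, Doob's $L^2$ inequality gives
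$$\mathbb E\sum_{t_1\le t<t_*}U_t/h\le C/h\le CN. \tag{6.8}$$

Now let $t$ be a record and $\mathcal H=\mathcal H_t(r,3)$. This set contains $\mathcal B(p(t),3h)$. For $q\in\mathcal H$ and $x\in\mathcal G$, optimality of the move implies
$$x\cdot\nabla I_t(q)\le U_t/h+\operatorname{osc}_{\mathcal H}\nabla I_t .$$
By Assumption 1, $r_0|\nabla I_t(q)|$ obeys the same bound.

Applying (6.3) with $d=\lceil r\rceil$ gives
$$\operatorname{osc}_{\mathcal H}\nabla I_t\le C\sum_\alpha\operatorname{osc}_{\mathcal H}\nabla m_t^\alpha+O_{\mathcal P}(h^{1/6}),$$
with $C$ independent of $r$. The claim follows from (6.8), Lemma 4 with $d=3$, and Markov's inequality. ∎

#### 6.2.3 Traps & Fluctuations

**Lemma 7. (Two Measurements Build a Trap)** *Let $|b|\le1$, $\psi(z)\triangleq|z|-b\cdot z$, $K'>0$ and $A\triangleq300K'/r_0^3$. Let $w_1=-A$, $w_2=2A$, and $w_3+\dots+w_j\ge0$ for $3\le j\le L$. Suppose that $\mathcal B(p(t),3h)\subseteq\mathcal S$ and that, for $1\le j\le L$, the function*
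$$I_{t+j}+\sum_{l=1}^jw_l\,\psi(\,\cdot-p(t+l))$$
*is $K'$-Lipschitz on this disc. Then $p(t+2)=\dots=p(t+L+1)$.*

*Proof of Lemma 7.* We have $\psi\ge0$, and Assumption 1 gives $\max_{\mathcal G}\psi\ge r_0$. At slot $t+1$, the move $hx$ changes the index by $hA\psi(x)$, up to $hK'$. The chosen move $hy$ therefore satisfies $\psi(y)\ge r_0-2K'/A\ge r_0/2$. In particular, $|y|\ge r_0/4$ and $\psi(\mathrm u(y))\ge r_0/2$.

For $0<|x|\le1$, put $\beta\triangleq|\mathrm u(x)-\mathrm u(y)|$. Then
$$2\psi(x)+\psi(y)-\psi(x+y)=\big(|x|+|y|-|x+y|\big)+\psi(x).$$
Both terms on the right are nonnegative. The first is at least $|x||y|\beta^2/4$, and the second is at least $|x|(r_0/2-\beta)$. Considering $\beta\ge r_0/4$ and $\beta<r_0/4$ separately, their sum is at least $|x|r_0^3/256$.

Let $2\le j\le L$, and suppose that $p(t+2)=\dots=p(t+j)$. At slot $t+j$, a move $hx\ne0$ changes the index by at most
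$$h\big[K'|x|+A(\psi(x+y)-\psi(y))-2A\psi(x)\big]\le h|x|\big(K'-Ar_0^3/256\big)<0 .$$
The relay therefore stays, and the claim follows by induction. ∎

The next bound is a Gaussian counterpart of the estimates in [13], obtained by the same test function method.

**Lemma 8. (Anticoncentration)** *Let $M_n=M_0+\sum_{l=1}^n\mathbf c_l\cdot\boldsymbol\zeta_l$. Suppose that each $\boldsymbol\zeta_l$ is standard normal and independent of the past, and that $\mathbf c_l$ is predictable, with $\vartheta\sigma^2\le|\mathbf c_l|^2\le\sigma^2$ for constants $\sigma>0$ and $\vartheta\in(0,1]$. Then $\mathcal P(|M_n|\le u\sigma\sqrt n)\le2u^\vartheta$ for all $u>0$.*

*Proof of Lemma 8.* Rescale so that $\sigma=1$, and let $F(x,y)\triangleq y^{-\vartheta/2}e^{-x^2/(2y)}$. For $\zeta\sim\mathcal N(0,a)$ with $\vartheta\le a\le1$,
$$\mathbb E F(x+\zeta,y)=y^{-\vartheta/2}(1+a/y)^{-1/2}e^{-x^2/(2(y+a))}\le F(x,y+1),$$
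because $1+\vartheta/y\ge(1+1/y)^\vartheta$. Iterating gives $\mathbb EF(M_n,y)\le n^{-\vartheta/2}$. Take $y=u^2n$, and use $F(x,y)\ge y^{-\vartheta/2}/2$ for $x^2\le y$. ∎

#### 6.2.4 Proof of Theorem 1

Fix $\varepsilon\in(0,1)$. Steps 1–4 establish (6.1).

**Step 1.** *Choice of constants.*

Take $K$ from Lemma 6, put $K'\triangleq2K+6$, and take $A$ from Lemma 7. For $L\ge3$ and $1/K_0\le|\mathbf a|\le K_0$, let $w_l\triangleq\mathbf a\cdot\boldsymbol\zeta(t+l)$, and consider the conditions
$$|w_1+A|\le1,\qquad|w_2-2A|\le1,\qquad w_3+\dots+w_j\ge0\quad(3\le j\le L). \tag{6.9}$$
By Sparre Andersen's theorem ([15], Chapter XII), a random walk with continuous symmetric steps stays positive for $n$ steps with probability $\binom{2n}n4^{-n}\ge1/(2\sqrt n)$. Thus (6.9) has probability at least $2\pi_0/\sqrt L$, where $\pi_0>0$ depends only on $A$ and $K_0$.

Choose $L$ with $3/(\pi_0\sqrt L)\le\varepsilon$. Next, choose $\delta>0$ so that
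$$2\delta\sum_{l=1}^L|\boldsymbol\zeta(t+l)|\le1 \tag{6.10}$$
fails with probability at most $\pi_0/\sqrt L$. Finally, put $\vartheta\triangleq(\delta/(\delta+2K_0))^2$, and choose $\theta\in(0,1)$ with $2(3K\sqrt\theta)^\vartheta\le\varepsilon$. ★

**Step 2.** *At some scale, the path is nearly straight before most records.*

For this step only, extend the path constantly outside $[1,N]$. Put $D_n(t)\triangleq(p(t)-p(t-n))/(nh)$. Since $D_{2n}(t)=(D_n(t)+D_n(t-n))/2$, the parallelogram law gives
$$\tfrac14\sum_{t\in\mathbb Z}|D_n(t)-D_n(t-n)|^2=\sum_{t\in\mathbb Z}|D_n(t)|^2-\sum_{t\in\mathbb Z}|D_{2n}(t)|^2 .$$
Summed over $n=1,2,4,\dots$, the right side is at most $N$.

Fix $\lceil4/(\varepsilon\theta^2)\rceil$ powers of two, all at least $2/\theta$. For one of them, say $n$, the inequality
$$|p(t)-2p(t-n)+p(t-2n)|\le\theta nh \tag{6.11}$$
fails at no more than $\varepsilon N$ slots in expectation. This $n$ may depend on $\Delta$. It ranges over a fixed finite set, so all error estimates below remain uniform.

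Call a record $t\ge t_1+2n$ *good* if it satisfies (6.11) and
$$\sup_{\mathcal H_t(r,3)}|\nabla I_t|\le K\sqrt r\quad\text{for }r=3\text{ and }r=2\theta n. \tag{6.12}$$
Being good is an event in $\mathscr C_t$. By Lemma 6, the expected number of other records is at most $3\varepsilon N+o(N)$.

If $t$ is good, then $t'\triangleq t-n$ is $d$-exposed for $d\triangleq3n+L$. Take $\mathbf a$ and $\mathbf B$ from Lemma 5 at slot $t'$, and measure the excess tilt by
$$\Xi\triangleq\max_{|\mathbf n|=1}\operatorname{dist}\big(\mathbf B^T\mathbf n,\ \{\lambda\mathbf a:|\lambda|\le1\}\big).$$
★

**Step 3.** *Good records with $\Xi>\delta$ are rare.*

Suppose that $t'$ is $d$-exposed and $\Xi>\delta$. From a fixed dense sequence of unit vectors, choose the first $\mathbf n$ for which the distance above, say $\Xi'$, exceeds $\delta$. Put
$$\hat p\triangleq2p(t')-p(t'-n)+\theta nh\,\mathbf e\ \in\ \mathcal B(p(t'),2nh).$$
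Both $\mathbf n$ and $\hat p$ are $\mathscr C_{t'}$-measurable. By (6.4), $\mathbf n\cdot\nabla I_t(\hat p)=M_n+O_{\mathcal P}(h^{1/6})$, where
$$M_n\triangleq\mathbf n\cdot\nabla I_{t'}(\hat p)+\sum_{l=1}^n\big[\mathbf B^T\mathbf n-\big(\mathbf n\cdot\mathrm u(\hat p-p(t'+l))\big)\mathbf a\big]\cdot\boldsymbol\zeta(t'+l).$$
The coefficients are predictable, and their norms lie in $[\Xi',\Xi'+2K_0]$. Apply Lemma 8 conditionally on $\mathscr C_{t'}$, with $\sigma=\Xi'+2K_0\ge1$. It gives
$$\mathcal P\big(|M_n|\le3K\sqrt{\theta n}\ \big|\ \mathscr C_{t'}\big)\le\varepsilon .$$

If $t$ is good, (6.11) places $\hat p$ in $\mathcal H_t(2\theta n,3)$. By (6.12), $|M_n|\le K\sqrt{2\theta n}+1\le3K\sqrt{\theta n}$, except on an event of probability $o(1)$. Therefore,
$$\sum_t\mathcal P(t\text{ is good},\ \Xi>\delta)\le\varepsilon N+o(N).$$
★

**Step 4.** *Good records with $\Xi\le\delta$ are rare.*

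Let $\mathcal E_t\in\mathscr C_t$ be the event that $t$ is good and $\Xi\le\delta$. Write $\mathbf B=b'\mathbf a^T+\mathbf B_\perp$, with $\mathbf B_\perp\mathbf a=0$. The squared distance in the definition of $\Xi$ is
$$|\mathbf B_\perp^T\mathbf n|^2+|\mathbf a|^2(|b'\cdot\mathbf n|-1)_+^2 .$$
On $\mathcal E_t$, it follows that $|\mathbf B_\perp|\le\delta$ and $|\mathbf a|(|b'|-1)_+\le\delta$. The projection $b$ of $b'$ onto the unit disc then satisfies $|\mathbf B-b\mathbf a^T|\le2\delta$.

Let $\mathcal F_t$ be the event that (6.9) and (6.10) hold. By Step 1,
$$\mathcal P(\mathcal E_t\cap\mathcal F_t)\ge\frac{\pi_0}{\sqrt L}\,\mathcal P(\mathcal E_t).$$

Except on an event of probability $o(1)$, the errors in (6.4), applied at $t'$, are at most $1/2$. Subtract its instances for slots $t+j$ and $t$. On $\mathcal E_t\cap\mathcal F_t$, for $q\in\mathcal B(p(t),3h)$ and $j\le L$, this gives
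$$\Big|\nabla I_{t+j}(q)+\sum_{l=1}^jw_l\big[\mathrm u(q-p(t+l))-b\big]\Big|\le2K+2 .$$
Replacing $w_1,w_2$ by $-A,2A$ adds at most $4$. Lemma 7 now shows that $p(t+2)=\dots=p(t+L+1)$.

A record requires a move, so none of the slots $t+3,\dots,t+L+1$ is a record. Among any $L$ consecutive slots, at most three can therefore be records followed by such a standstill. Hence $\sum_t\mathcal P(\mathcal E_t\cap\mathcal F_t)\le3N/L+o(N)$, and
$$\sum_t\mathcal P(\mathcal E_t)\le\frac{3N}{\pi_0\sqrt L}+o(N)\le\varepsilon N+o(N).$$
★

**Step 5.** *Conclusion.*

By Steps 2–4, the expected number of records is at most $5\varepsilon N+o(N)$. Since $\varepsilon$ is arbitrary, (6.1) holds for each relay and each direction $\mathbf e$.

Suppose that $t_*\le N$ and S1 holds at $t_*$. For some relay $i$ and one of the four axis directions $\mathbf e$, we then have $\mathbf e\cdot(p_i(t_*)-p_i(1))\ge\rho/2$. Since $chN\le\rho/4$, the sequence $\mathbf e\cdot p_i(t)-cht$ rises by at least $\rho/4$ between slots $1$ and $t_*$. It rises by at most $h$ per slot, so it sets at least $\rho/(4h)\ge cN$ new maxima. At least $cN-t_1$ of these are records.

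By (6.1) and Markov's inequality, this event has probability $o(1)$. Lemma 3 now gives
$$\limsup\mathcal P\Big(\max_{i\le R,\ t\le N}|p_i(t)-p_i(1)|\ge\rho\Big)\le2\varepsilon_0$$
for all sufficiently small $\rho$, and hence for all $\rho>0$. Since $\varepsilon_0$ is arbitrary, Theorem 1 follows. ■

### 6.3 Appendix C: Proofs / Section 4

#### 6.3.1 Proof of Lemma 2

The conditional law of $(10\log_{10}\Lambda_S,10\log_{10}\Lambda_D)$ is Gaussian. Its mean is smooth in $(p,m)$. Its covariance is affine in $s$ and at least $\sigma_\xi^2\mathbf I$. All four indices are therefore smooth.

Increasing $m^1$ increases both gains, and $V_I$ has positive partial derivatives in both. Since Gauss–Hermite weights are positive, $\partial_{m^1}\Psi>0$ for rules 1, 2 and 4.

For rule 3, take $s=0$. Then $1/\Lambda_S$ and $1/\Lambda_D$ are independent and log-normal. They have means $\mu,\mu'$ and second moments $\omega\mu^2,\omega\mu'^2$, for a constant $\omega>1$. The map $m\mapsto(\mu,\mu')$ is a diffeomorphism onto $(0,\infty)^2$. With $S\triangleq\mu+\mu'$ and $Q\triangleq\mu\mu'$,
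$$\Psi=\frac{\omega S^2+2\omega SQ+\omega^2Q^2-2(\omega-1)Q}{(S+Q)^3},\qquad \partial_S\Psi-\partial_Q\Psi=\frac{2(\omega-1)(1-\omega Q)}{(S+Q)^3}.$$
Where $\mu\ne\mu'$, the pair $(S,Q)$ is a local coordinate system. Every critical point thus lies on one of the curves $\mu'=\mu$ and $\mu'=1/(\omega\mu)$. On each curve, $\Psi$ is a positive rational function of $\mu$ which vanishes at infinity. It is nonconstant, and so has finitely many critical points there. ■

#### 6.3.2 Proof of Theorem 2

*(i)* Define $\Phi(p,\tau)\triangleq\Psi^*(p,X(p,\tau),0)$. On $\mathcal S\times[0,T]$, this random function is uniformly continuous and bounded by $Ce^{CX^*}$, and its mean is $\overline V(p)$. The multipath at slot $t$ is independent of $X$ and of the positions at that slot. Therefore,
$$\mathbb E\{V_t\}=\sum_i\mathbb E\{\Phi(p_i(t),t\Delta)\}.$$
Theorem 1 and dominated convergence give the claim.

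*(ii)* The function $\overline V$ is a smooth function of $|p-p_S|$ and $|p-p_D|$, with both partial derivatives negative. Hence $\nabla\overline V\ne0$ off the segment $[p_S,p_D]$.

Along a blind path, $\overline V$ never decreases. Away from the boundary of $\mathcal S$, each step increases it by at least $r_0h|\nabla\overline V|-Ch^2$. A relay starting off the segment needs at least of order $1/h$ slots to leave a small disc on which $|\nabla\overline V|$ is bounded below. Its total gain is thus bounded away from zero, and the claim follows from (i).

*(iii)* The function $\overline V$ tends to zero at infinity, and it is bounded away from zero near the segment. For small $\lambda>0$ and any $\lambda'\in(0,\lambda)$, the set $\{\lambda'\le\overline V\le\lambda\}$ is therefore compact and contains no critical point.

Let $\mathcal S$ be a small compact neighborhood of this set, and start the relays on the level $\overline V=\lambda'$. For a large fixed $T$, the estimate in (ii) shows that all blind relays reach the level $\lambda$. By (i), the lower limit of the ratio is at least $\lambda/\lambda'$, which is arbitrary. ■

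#### 6.3.3 Proof of Theorem 3

Write $p(t)\triangleq p_1(t)$, and let $\Phi$ be as above. In case (a), define
$$J(p,\tau,u)\triangleq\frac1u\Big[\Psi^*\big(p+u\mathbf e,\ e^{-u}X(p,\tau),\ (1-e^{-2u})(1,1)\big)-\Phi(p,\tau)\Big].$$
Its mean is $[\overline V(p+u\mathbf e)-\overline V(p)]/u$, and it extends continuously to $u=0$. In case (b), the field has a version with jointly continuous spatial gradient, and we put $J(p,\tau,u)\triangleq\mathbf e\cdot\nabla\Phi(p,\tau)$.

Let $J_\lambda$ be the infimum of $J$ over $p\in\mathcal B(p(1),\lambda)$ and $\tau,u\in[0,\lambda]$. The first derivatives of $\Psi^*$ grow at most exponentially in $m$. By the Borell–TIS inequality and dominated convergence, $J_\lambda$ is square integrable for small $\lambda$, and $\mathbb EJ_\lambda\to|\nabla\overline V(p(1))|>0$ as $\lambda\to0$. Fix $\lambda<T$ such that $\mathcal B(p(1),\lambda)\subseteq\mathcal S$ and $\mu\triangleq\mathbb EJ_\lambda>0$.

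We use an optional stopping argument of the kind applied to Bayesian greedy bandits in [7]. Let $\mathcal E$ be the event that $\mathbb E\{J_\lambda|\mathscr C_t\}\ge\mu/2$ for all $t\le N$. Stopping at the first violation gives $\mathbb E\{J_\lambda\mathbf 1_{\mathcal E^c}\}\le\mu/2$. By Cauchy–Schwarz,
$$\mathcal P(\mathcal E)\ge\frac{\mu^2}{4\,\mathbb E\{J_\lambda^2\}},$$
uniformly in $\Delta$. Now consider the slots with $(t+1)\Delta\le\lambda$ and $|p(t)-p(1)|\le\lambda/2$.

In case (a), all past positions lie at or behind $p(t)$ on one line, so $\mathbf k_t(p(t)+h\mathbf e)=e^{-h}\mathbf k_t(p(t))$. Moving forward thus multiplies $m_t$ by $e^{-h}$ and $1-s_t$ by $e^{-2h}$. Consequently,
$$I_t(p(t)+h\mathbf e)-I_t(p(t))=h\,\mathbb E\{J(p(t),(t+1)\Delta,h)\,|\,\mathscr C_t\}.$$
On $\mathcal E$ this is at least $h\mu/2$, and the relay advances at every such slot.

In case (b), $\nabla I_t(p)=\mathbb E\{\nabla\Phi(p,(t+1)\Delta)|\mathscr C_t\}$. On $\mathcal E$, we therefore have $\mathbf e\cdot\nabla I_t\ge\mu/2$ throughout $\mathcal B(p(1),\lambda)$. By Doob's inequality, there is a constant $K$ such that also $|\nabla I_t|\le K$ there at all these slots, on a subset of $\mathcal E$ whose probability is bounded away from zero.

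The maximizer over $\mathcal B(p(t),h)$ lies on the boundary, where the gradient is a positive multiple of the outward normal. Each step thus advances by at least $h\mu/(2K)$ along $\mathbf e$.

In both cases, with probability bounded away from zero, the relay advances at a speed bounded away from zero until time $\lambda-O(\Delta)$, or until it has moved a distance $\lambda/2$. ■
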